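# PARAMETER DRIFT IN GENERAL COMPOSITE ITERATIVE METHODS FOR GENERAL SYSTEMS OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the composite schemes of Latif, Alofi, Al-Mazrooei and Yao for a solvable system of two variational inequalities with $\zeta_j$-inverse-strongly monotone mappings in a real Hilbert space. These schemes replace the parameters $\nu_j$ of the system by $\nu_{j,n}\to\nu_j$, and the published convergence theorem fails unless a rate is imposed. Let $0<\nu_j<2\zeta_j$, and let the control sequences $\alpha_n,\beta_n$ tend to zero with $\sum\beta_n=\infty$. Suppose that, in a mean sense, $(\nu_{j,n}-\nu_j)^2=o(\beta_n)$ and $|\delta_n|=O(\beta_n)$, where $\delta_n=\nu_{1,n}/\nu_1-\nu_{2,n}/\nu_2$. Without assuming asymptotic regularity, we prove that the iterates are relatively compact and follow, in norm, an explicit recursion on the solution set. For each problem this yields a necessary and sufficient condition for strong convergence and identifies the limit. We also determine exactly which parameter sequences give the intended limit for all problems, provided that $\delta_n$ keeps one sign or that convergence is required to survive the insertion of unperturbed steps.

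**Key Words and Phrases:** General composite iterative method, general system of variational inequalities, variable parameters, inverse-strongly monotone mapping, strong convergence, necessary and sufficient condition.

**2020 Mathematics Subject Classification:** 47J25, 47H09, 47J20, 65K15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. Given $F_1,F_2:C\to H$ and constants $\nu_1,\nu_2>0$, the general system of variational inequalities (GSVI) of Ceng, Wang and Yao [5] asks for a pair $(x^*,y^*)\in C\times C$ satisfying

$$\begin{cases}\langle \nu_1F_1y^*+x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle \nu_2F_2x^*+y^*-x^*,x-y^*\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$

The first components of its solutions form the fixed point set $\Xi$ of $G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2)$.

Let $F_j$ be $\zeta_j$-inverse-strongly monotone, and let $G_n$ be obtained from $G$ by replacing $\nu_j$ with $\nu_{j,n}$. Following the methods of [11], [4] and [8], Latif, Alofi, Al-Mazrooei and Yao [9] proposed the scheme

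$$\begin{cases}y_n=\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)G_nx_n,\\ x_{n+1}=P_C[(I-\beta_nA)G_nx_n+\beta_ny_n],\end{cases}\tag{1.2}$$

where $A$ is a $\bar\gamma$-strongly positive bounded linear operator with $1<\bar\gamma<2$, and $F,V$ are suitable Lipschitzian mappings. They assume that $\Xi\ne\emptyset$, $\nu_j\le\nu_{j,n}\le2\zeta_j$, $\nu_{j,n}\to\nu_j$, $\alpha_n\to0$, $\beta_n\to0$ and $\sum\beta_n=\infty$. Their main result [9, Theorem 3.3] asserts that, if $x_{n+1}-x_n\rightharpoonup0$, then $x_n$ converges strongly to the solution $\tilde x\in\Xi$ of

$$\langle(A-I)\tilde x,p-\tilde x\rangle\ge0,\quad\forall p\in\Xi.\tag{1.3}$$

The proof uses the identity $\mathrm{Fix}(G_n)=\mathrm{Fix}(G)$. However, the solutions of (1.1) depend on $\nu_1$ and $\nu_2$, and the assertion is false for variable parameters.

**Example 1.1.** Take $C=[-2,2]\subset\mathbf R$, $F_1\equiv-1$, $F_2\equiv1$, $\nu_j=\zeta_j=1$, $A=\frac32I$, $F=I$, $V=0$ and $\gamma=\mu=1$. Then $\Xi=[-1,2]$ and $\tilde x=0$. Let

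$$\alpha_n=0,\qquad \beta_n=\frac1{n+1},\qquad \nu_{1,n}=\frac{2n+2}{2n+1},\qquad \nu_{2,n}=1,\qquad x_0=1.$$

Since $(1-\beta_n/2)\nu_{1,n}=1$, we get $x_n=1$ for every $n$, although all hypotheses of [9, Theorem 3.3] hold.

For constant parameters $\nu_j<2\zeta_j$ the mapping $G$ is averaged. It is known that Halpern and viscosity iterations of such mappings need no regularity hypothesis; see [14], [1] and, for the GSVI, the recent result [13, Theorem 4.3]. The best criteria known to us for variable parameters come from regarding $G_n$ as an inexact evaluation of $G$. They require errors that are summable or $o(\beta_n)$; see [16], [10] and [13, Proposition 4.6].

We show that, when $\nu_j<2\zeta_j$, the parameter errors act at first order only through the number

$$\delta_n=\frac{\nu_{1,n}}{\nu_1}-\frac{\nu_{2,n}}{\nu_2},$$

which pushes the iterates in one fixed direction. This allows errors of size $o(\sqrt{\beta_n})$, as long as $|\delta_n|=O(\beta_n)$ in the mean. Under these conditions, Theorem 3.2 describes the asymptotic behavior of (1.2), decides for each problem whether the iterates converge, and identifies the limit. Theorem 3.3 gives the conditions for convergence to $\tilde x$ on all problems and shows that the square-root rate cannot be improved. Its conditions are exact if $\delta_n$ has one sign, and also if convergence must survive the insertion of steps $x\mapsto Gx$. Theorem 3.4 settles the remaining case of [9], in which some $\nu_j$ equals $2\zeta_j$.

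## 2. Preliminaries

A mapping $B:C\to H$ is $\lambda$-strongly monotone if $\langle Bx-By,x-y\rangle\ge\lambda\|x-y\|^2$ on $C$. It is $\zeta$-inverse-strongly monotone ($\zeta$-ism) if $\langle Bx-By,x-y\rangle\ge\zeta\|Bx-By\|^2$ on $C$. We write $\omega_w(x_n)$ for the set of weak subsequential limits of $\{x_n\}$.

**Proposition 2.1.** (see, e.g., [5], [7]) *The following standard facts hold.*

*(i) For $z\in C$, we have $z=P_Cx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in C$. In that case $P_C(z+t(x-z))=z$ for all $t\ge0$. Moreover, $P_C$ is $1$-ism.*

*(ii) If $F_j$ is $\zeta_j$-ism and $0<\nu_j\le2\zeta_j$ for $j=1,2$, then $G$ is nonexpansive and $\Xi$ is closed and convex. If also $x_n\in C$, $x_n\rightharpoonup z$ and $x_n-Gx_n\to0$, then $z\in\Xi$.*

*(iii) A variational inequality with a Lipschitzian strongly monotone mapping on a nonempty closed convex set has exactly one solution.*

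**Lemma 2.1.** *Let $B:C\to H$ be $\zeta$-ism, $\nu>0$, $x,x'\in C$ and $h\in H$. Put $u=x-x'$ and $v=P_C(x-\nu Bx)-P_C(x'-\nu Bx'+h)$. Then*

$$\|v\|^2\le\|u\|^2-\Big(1-\frac\nu{2\zeta}\Big)\|u-v\|^2-2\langle h,v\rangle.$$

*Proof.* Let $f=Bx-Bx'$. Since $P_C$ is $1$-ism, $\|v\|^2\le\langle u-\nu f-h,v\rangle$. Now use $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ and

$$-\langle f,v\rangle\le-\zeta\|f\|^2+\|f\|\|u-v\|\le\frac1{4\zeta}\|u-v\|^2.\qquad\square$$

Next we make precise what "in the mean" means. Let $\{\beta_n\}\subset[0,1]$ satisfy $\beta_n\to0$ and $\sum\beta_n=\infty$. A *block* is a finite set of consecutive indices. For a real sequence $\{w_n\}$, write $w[J]=\sum_{n\in J}w_n$ and $w[k,l)=\sum_{k\le n<l}w_n$.

**Definition 2.1.** The sequence $\{w_n\}$ is *$\beta$-bounded* if there is $M$ such that $|w[J]|\le M(1+\beta[J])$ for all blocks $J$. It is *$\beta$-null* if for each $\eta>0$ there is $N$ such that $|w[J]|\le\eta(1+\beta[J])$ for all blocks $J\subset[N,\infty)$.

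Both classes are linear spaces, and $\beta$-null sequences are $\beta$-bounded. The terms of a convergent series form a $\beta$-null sequence. So does $\{\eta_nw_n\}$ whenever $\eta_n\to0$ and $\{|w_n|\}$ is $\beta$-bounded.

A block $J$ on which $\beta_n\le\frac12$ splits into at most $1+2\beta[J]$ blocks $J'$ with $\beta[J']\le1$. It therefore suffices to test either property, or its one-sided version, on sufficiently late blocks with $\beta[J]\le1$.

The next lemma is a block version of a lemma of Xu [16].

**Lemma 2.2.** *Let $\lambda>0$, $L\ge0$, and let $\{a_k\}$ be nonnegative. Suppose that $\lambda\beta_k\le1$ and*

$$a_{k+1}\le(1-\lambda\beta_k)a_k+w_k\quad\text{for }N\le k<n,$$

*and that $w[J]\le L(1+\beta[J])$ for all blocks $J\subset[N,n)$. Then*

$$a_n\le\exp(-\lambda\beta[N,n))\,a_N+(2+1/\lambda)L.$$

*In particular, if the recursion holds for all large $k$ and $\{w_k\}$ is $\beta$-null, then $a_k\to0$.*

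*Proof.* Put $q_k=\prod_{k<i<n}(1-\lambda\beta_i)$. Iteration gives

$$a_n\le\exp(-\lambda\beta[N,n))\,a_N+\sum_{N\le k<n}q_kw_k.$$

The numbers $q_k\in[0,1]$ are nondecreasing in $k$. Hence, for $0<s<1$, the set $J_s=\{k\in[N,n):q_k>s\}$ is a block with $\beta[J_s]\le1+\lambda^{-1}\ln(1/s)$. Therefore

$$\sum_{N\le k<n}q_kw_k=\int_0^1w[J_s]\,ds\le(2+1/\lambda)L.\qquad\square$$

## 3. Main results

The following assumptions are in force in this section:

- $F_j:C\to H$ is $\zeta_j$-ism for $j=1,2$, and $\Xi\ne\emptyset$;
- $0<\nu_j<2\zeta_j$ for $j=1,2$, except where equality is expressly allowed;
- $A:C\to H$ is Lipschitzian and $\bar\gamma$-strongly monotone with $\bar\gamma>1$;
- $F,V:C\to H$ are Lipschitzian, and $\gamma,\mu\ge0$;
- $\nu_{j,n}>0$ and $\nu_{j,n}\to\nu_j$ for $j=1,2$.

Thus $A$ may be nonlinear, and no relation between $\gamma,\mu,F$ and $V$ is needed. We put

$$D=A-I,\qquad\lambda=\bar\gamma-1,\qquad\varepsilon_{j,n}=\frac{\nu_{j,n}}{\nu_j}-1,$$

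so that $D$ is $\lambda$-strongly monotone and $\delta_n=\varepsilon_{1,n}-\varepsilon_{2,n}$. The letter $K$ denotes a constant that may change from line to line.

We begin with a single step. Given $\varepsilon=(\varepsilon_1,\varepsilon_2)$, with Euclidean norm $|\varepsilon|$, and $\alpha,\beta\in[0,1]$, let $\nu_j'=(1+\varepsilon_j)\nu_j$ and $\delta=\varepsilon_1-\varepsilon_2$. Define

$$G'=P_C(I-\nu_1'F_1)P_C(I-\nu_2'F_2),\qquad Sx=G'x-\beta\big[DG'x+\alpha(\mu FG'x-\gamma Vx)\big].$$

Then (1.2) reads $x_{n+1}=P_CS_nx_n$, where $S_n$ corresponds to $\varepsilon_n=(\varepsilon_{1,n},\varepsilon_{2,n})$, $\alpha_n$ and $\beta_n$.

**Proposition 3.1.** *Let $\nu_j,\nu_j'\in(0,2\zeta_j]$ for $j=1,2$.*

*(i) If $\alpha$ and $\beta$ are small enough, then $I-\beta D$ and $S$ are $(1-\lambda\beta/2)$-Lipschitzian.*

*(ii) On each bounded subset of $C$, $\|G'x-Gx\|\le K|\varepsilon|$ and $\|P_CSx-Gx\|\le K(|\varepsilon|+\beta)$.*

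*Proof.* The Lipschitz constant of $I-\beta D$ is at most $(1-2\lambda\beta+K\beta^2)^{1/2}$. As $G'$ is nonexpansive, that of $S$ is at most $1-\lambda\beta+K\beta(\alpha+\beta)$. This proves (i). For (ii), use

$$\|G'x-Gx\|\le|\nu_2'-\nu_2|\|F_2x\|+|\nu_1'-\nu_1|\|F_1P_C(I-\nu_2F_2)x\|$$

and $\|P_CSx-G'x\|\le\|Sx-G'x\|\le K\beta$. $\square$

The next estimate isolates the first-order effect of the parameters. Its part (i) is an analogue of the constancy of the gap vector for two resolvents [2]. Fix $\kappa>0$ with $\kappa<1-\nu_j/(2\zeta_j)$ for $j=1,2$.

**Proposition 3.2.** *(i) The vector $g=p-P_C(I-\nu_2F_2)p$ is the same for all $p\in\Xi$.*

*(ii) Let $|\varepsilon|<1$ and $1-\nu_j'/(2\zeta_j)\ge\kappa$ for $j=1,2$. Then, for all $x\in C$ and $p\in\Xi$,*

$$\|G'x-p\|^2\le\|x-p\|^2-\frac\kappa4\|x-G'x\|^2+2\delta\langle g,x-p\rangle+\frac6\kappa\|g\|^2|\varepsilon|^2\tag{3.1}$$

*and*

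$$\begin{aligned}\|P_CSx-p\|^2\le{}&(1-2\lambda\beta)\|x-p\|^2+2\langle\delta g-\beta Dp,x-p\rangle\\&+K|\varepsilon|^2+K\beta(\alpha+\beta)(1+\|x-p\|^2).\end{aligned}\tag{3.2}$$

*Here $K$ is independent of $x,\varepsilon,\alpha,\beta$ and is uniform for $p$ in bounded subsets of $\Xi$.*

*Proof.* Fix $p\in\Xi$, and put $q=P_C(p-\nu_2F_2p)$ and $g=p-q$. Then $p=P_C(q-\nu_1F_1q)$. Proposition 2.1 (i), with $t=1+\varepsilon_2$ and $t=1+\varepsilon_1$, gives

$$q=P_C(p-\nu_2'F_2p+\varepsilon_2g),\qquad p=P_C(q-\nu_1'F_1q-\varepsilon_1g).$$

Let $u=x-p$, $v=P_C(x-\nu_2'F_2x)-q$, $w=G'x-p$ and $\Theta=(\|u-v\|^2+\|v-w\|^2)^{1/2}$. Two applications of Lemma 2.1 yield

$$\begin{aligned}\|w\|^2&\le\|u\|^2-\kappa\Theta^2-2\varepsilon_2\langle g,v\rangle+2\varepsilon_1\langle g,w\rangle\\&=\|u\|^2-\kappa\Theta^2+2\delta\langle g,u\rangle+2\varepsilon_2\langle g,u-v\rangle-2\varepsilon_1\langle g,u-w\rangle.\end{aligned}$$

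If $\varepsilon=0$ and $x\in\Xi$, then $w=u$, so $\Theta=0$ and $u=v$. This is (i).

In general, $\|u-v\|\le\Theta$ and $\|x-G'x\|=\|u-w\|\le\sqrt2\,\Theta$. The last two terms above therefore sum to at most

$$2\sqrt3\,|\varepsilon|\|g\|\Theta\le\frac\kappa2\Theta^2+\frac6\kappa\|g\|^2|\varepsilon|^2,$$

and (3.1) follows.

To prove (3.2), put $z=G'x$, $h=Dz+\alpha(\mu Fz-\gamma Vx)$ and $r=1+\|x-p\|$. By (3.1), $\|z-p\|\le Kr$. Thus $\|h\|\le Kr$ and $\|h-Dx\|\le K(\|x-z\|+\alpha r)$. Consequently,

$$\begin{aligned}\langle h,z-p\rangle&=\langle Dx,x-p\rangle+\langle h-Dx,x-p\rangle+\langle h,z-x\rangle\\&\ge\lambda\|x-p\|^2+\langle Dp,x-p\rangle-K(r\|x-z\|+\alpha r^2).\end{aligned}$$

Insert this and (3.1) into

$$\|P_CSx-p\|^2\le\|z-p\|^2-2\beta\langle h,z-p\rangle+\beta^2\|h\|^2.$$

Since $2K\beta r\|x-z\|\le\frac\kappa4\|x-z\|^2+4K^2\beta^2r^2/\kappa$, we obtain (3.2). $\square$

For $c\in\mathbf R$, let $\tilde x_c\in\Xi$ be the unique solution of

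$$\langle(A-I)\tilde x_c-cg,\,p-\tilde x_c\rangle\ge0,\quad\forall p\in\Xi.\tag{3.3}$$

Then $\tilde x_0=\tilde x$. Strong monotonicity gives $\lambda\|\tilde x_c-\tilde x_{c'}\|\le|c-c'|\|g\|$. For each $x^*$, the set $\{c:\tilde x_c=x^*\}$ is closed and convex, since the defining inequalities are affine in $c$.

We first treat the implicit scheme of [9],

$$x_t=P_C\big[(I-\theta_tA)G_tx_t+\theta_t(t\gamma Vx_t+(I-t\mu F)G_tx_t)\big],\tag{3.4}$$

where $G_t$ has the parameters $(1+\varepsilon_{j,t})\nu_j$.

**Theorem 3.1.** *Suppose that, as $t\to0^+$, we have $0<\theta_t\to0$ and $\varepsilon_{2,t}^2=o(\theta_t)$, and that $c_t=(\varepsilon_{1,t}-\varepsilon_{2,t})/\theta_t$ stays bounded. Then (3.4) has a unique solution for all small $t$, and $\|x_t-\tilde x_{c_t}\|\to0$.*

*Proof.* The hypotheses imply $|\varepsilon_t|^2=o(\theta_t)$. Existence and uniqueness follow from Proposition 3.1 (i). Since $\{c_t\}$ is bounded and $c\mapsto\tilde x_c$ is continuous, it suffices to consider a sequence of values $t\to0$ along which $c_t\to c$, and to show that $x_t\to p:=\tilde x_c$ along it.

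Apply (3.2) with $x=x_t$ and divide by $\theta_t$. This gives

$$2\lambda\|x_t-p\|^2\le2\langle cg-Dp,x_t-p\rangle+o(1)(1+\|x_t-p\|^2).$$

Hence $\{x_t\}$ is bounded, and $x_t-Gx_t\to0$ by Proposition 3.1 (ii). Its weak cluster points thus lie in $\Xi$. By (3.3), the inner product above has nonpositive upper limit, so $x_t\to p$. $\square$

For the explicit scheme we use the following conditions:

(C1) $\{\alpha_n\},\{\beta_n\}\subset[0,1]$, $\alpha_n\to0$ and $\beta_n\to0$;

(C2) $\sum_{n=0}^\infty\beta_n=\infty$;

(C3) $\{(\nu_{2,n}-\nu_2)^2\}$ is $\beta$-null;

(C4) $\{|\delta_n|\}$ is $\beta$-bounded.

Under (C4) the sequence $\{\delta_n^2\}$ is $\beta$-null, so (C3) holds if and only if $\{|\varepsilon_n|^2\}$ is $\beta$-null.

Let $\Gamma\subset\mathbf R^2$ be the set of all limits of pairs $(\beta[J_m],\delta[J_m])$, where the $J_m$ are blocks with $\min J_m\to\infty$. Define the *lower and upper drift rates* $\underline c,\overline c\in[-\infty,\infty]$ as the infimum and supremum of $d/s$ over all $(s,d)\in\Gamma\setminus\{(0,0)\}$. Here $d/0=\pm\infty$ according to the sign of $d$. Under (C1), (C2) and (C4), the set $\Gamma$ contains a point with $s=1$, so $[\underline c,\overline c]$ contains a real number.

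**Theorem 3.2.** *Assume (C1)–(C4), and let $\{x_n\}$ be generated by (1.2) from any $x_0\in C$.*

*(i) The sequence $\{x_n\}$ is relatively compact in norm, its cluster points lie in $\Xi$, and $x_{n+1}-x_n\to0$.*

*(ii) We have $\|x_n-u_n\|\to0$, where $u_0\in\Xi$ is arbitrary and*

$$u_{n+1}=P_\Xi\big[u_n+\delta_ng-\beta_n(A-I)u_n\big].\tag{3.5}$$

*(iii) The sequence $\{x_n\}$ converges to $x^*$, weakly or equivalently strongly, if and only if $\tilde x_c=x^*$ for every real $c\in[\underline c,\overline c]$. In particular, when both rates are finite, $\{x_n\}$ converges if and only if $\tilde x_{\underline c}=\tilde x_{\overline c}$.*

*Proof.* Put $b_n=\beta_n+|\delta_n|$ and $e_n=|\varepsilon_n|^2+\beta_n(\alpha_n+\beta_n)$. Then $b_n\to0$, $\{b_n\}$ is $\beta$-bounded, and $\{e_n\}$ is $\beta$-null. The one-step estimates below are used only for large $n$.

**Step 1.** *The sequences $\{x_n\}$ and $\{u_n\}$ are bounded.* Fix $p\in\Xi$ and put $a_n=\|x_n-p\|^2$. By (3.2), there is $N$ such that

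$$a_{n+1}\le(1-\lambda\beta_n)a_n+K(b_n+e_n)(1+\sqrt{a_n}),\quad n\ge N.$$

For $M_n=\max_{N\le k\le n}a_k$, Lemma 2.2 gives $M_n\le a_N+K(1+\sqrt{M_n})$. Hence $\{x_n\}$ is bounded. Also,

$$\|u_{n+1}-p\|\le(1-\lambda\beta_n/2)\|u_n-p\|+Kb_n,$$

so $\{u_n\}$ is bounded by the same lemma. Inequality (3.2) now gives, uniformly for $p$ in bounded subsets of $\Xi$,

$$\|x_{n+1}-p\|^2\le(1-2\lambda\beta_n)\|x_n-p\|^2+2\langle\delta_ng-\beta_nDp,x_n-p\rangle+Ke_n.\tag{3.6}$$

**Step 2.** *We have $x_{n+1}-x_n\to0$ and $\omega_w(x_n)\subset\Xi$.* Proposition 3.1 (ii) gives $x_{n+1}-Gx_n\to0$. Thus $x_{n+k}-G^kx_n\to0$ for each fixed $k$. The numbers $\|G^kx-G^{k+1}x\|$ are nonincreasing in $k$, so summing (3.1) with $\varepsilon=0$ yields

$$\frac\kappa4(k+1)\|G^kx-G^{k+1}x\|^2\le\|x-p\|^2.$$

It follows that $\limsup_n\|x_n-Gx_n\|^2\le K/(k+1)$ for every $k$. Hence $x_n-Gx_n\to0$, and both claims follow.

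**Step 3.** *The sequence $\{x_n\}$ is relatively compact.* Fix a free ultrafilter $\mathcal U$ on $\mathbf N$. Bold letters will denote sequences of indices tending to infinity, ordered termwise. For $\mathbf k=(k_m)$, let $z(\mathbf k)$ be the weak limit of $x_{k_m}$ along $\mathcal U$, and put

$$\Delta(\mathbf k)=\lim_{\mathcal U}\|x_{k_m}-z(\mathbf k)\|^2.$$

The weak topology is metrizable on bounded subsets of the closed span of $\{x_n\}$, so $z(\mathbf k)\in\omega_w(x_n)\subset\Xi$. For every $p\in H$,

$$\lim_{\mathcal U}\|x_{k_m}-p\|^2=\Delta(\mathbf k)+\|z(\mathbf k)-p\|^2.$$

Let $\mathbf k\le\mathbf l$ be such that $b[k_m,l_m)$ is bounded in $m$. Denote the $\mathcal U$-limits of $b[k_m,l_m)$ and $\beta[k_m,l_m)$ by $b(\mathbf k,\mathbf l)$ and $\beta(\mathbf k,\mathbf l)$, and set

$$\Omega(\mathbf k,\mathbf l)=\sup\{\|z(\mathbf r)-z(\mathbf k)\|:\mathbf k\le\mathbf r\le\mathbf l\}.$$

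Take $p=z(\mathbf k)$, and choose $r_m\in[k_m,l_m]$ to maximize $\varphi_r=|\langle g,x_r-p\rangle|+|\langle Dp,x_r-p\rangle|$. Iterating (3.6), we get for large $m$

$$\|x_{l_m}-p\|^2\le\exp(-2\lambda\beta[k_m,l_m))\|x_{k_m}-p\|^2+2b[k_m,l_m)\varphi_{r_m}+Ke[k_m,l_m).$$

The last term tends to zero, and $\lim_{\mathcal U}\varphi_{r_m}\le K\|z(\mathbf r)-p\|$. Therefore

$$\Delta(\mathbf l)+\|z(\mathbf l)-z(\mathbf k)\|^2\le\exp(-2\lambda\beta(\mathbf k,\mathbf l))\Delta(\mathbf k)+Kb(\mathbf k,\mathbf l)\Omega(\mathbf k,\mathbf l),\tag{3.7}$$

with $K$ independent of $\mathbf k$ and $\mathbf l$.

Both $\Delta$ and $\Omega$ are uniformly bounded. For any $\mathbf r$ between $\mathbf k$ and $\mathbf l$, add the instances of (3.7) for $(\mathbf k,\mathbf r)$ and $(\mathbf r,\mathbf l)$. Taking the supremum over $\mathbf r$, we find

$$\Omega(\mathbf k,\mathbf l)^2\le\Delta(\mathbf k)-\Delta(\mathbf l)+Kb(\mathbf k,\mathbf l).\tag{3.8}$$

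Now fix $\mathbf l$ and $T>0$. By (C1) and (C2), there is $\mathbf k\le\mathbf l$ with $\beta[k_m,l_m)\to T$. By (C4), $b[k_m,l_m)$ is bounded; put $L=b(\mathbf k,\mathbf l)$. Since $b_n\to0$, for each $N\ge1$ we can choose

$$\mathbf k=\mathbf k^0\le\mathbf k^1\le\dots\le\mathbf k^N=\mathbf l\quad\text{with}\quad b(\mathbf k^{i-1},\mathbf k^i)=L/N.$$

Write $\Omega_i=\Omega(\mathbf k^{i-1},\mathbf k^i)$. Summing (3.8) gives $\sum_i\Omega_i^2\le K(1+L)$. Iterating (3.7) and using the Cauchy–Schwarz inequality, we obtain

$$\Delta(\mathbf l)\le K\exp(-2\lambda T)+\frac{KL}N\sum_{i=1}^N\Omega_i\le K\exp(-2\lambda T)+KL\sqrt{\frac{1+L}N}.$$

Let $N\to\infty$ and then $T\to\infty$. We get $\Delta(\mathbf l)=0$. So every subsequence of $\{x_n\}$ has a norm convergent subsequence, and (i) is proved.

**Step 4.** *We have $\|x_n-u_n\|\to0$.* Put $f_n=\delta_ng-\beta_nDu_n$ and $v_n=u_n+f_n-u_{n+1}$. Since $u_n\in\Xi$,

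$$\max\{\|u_{n+1}-u_n\|,\|v_n\|\}\le\|f_n\|\le Kb_n.\tag{3.9}$$

By Proposition 2.1 (i), $\langle v_n,x_{n+1}-u_{n+1}\rangle\le\|v_n\|\,d(x_{n+1},\Xi)$. Using (3.6) with $p=u_n$, we find

$$\begin{aligned}\|x_{n+1}-u_{n+1}\|^2&\le\|x_{n+1}-u_n\|^2+2\langle v_n-f_n,x_{n+1}-u_{n+1}\rangle\\&\le(1-2\lambda\beta_n)\|x_n-u_n\|^2+Ke_n\\&\quad+Kb_n\big(\|x_{n+1}-x_n\|+\|u_{n+1}-u_n\|+d(x_{n+1},\Xi)\big).\end{aligned}$$

The last parenthesis tends to zero by (i) and (3.9). Lemma 2.2 gives (ii).

**Step 5.** *Proof of (iii).* Weak and strong convergence agree by (i), and by (ii) we may work with $\{u_n\}$. Either side of the asserted equivalence forces $x^*\in\Xi$. For such $x^*$, consider the closed convex cone

$$\mathcal K=\{(s,d)\in\mathbf R^2:\langle dg-sDx^*,p-x^*\rangle\le0\ \text{ for all }p\in\Xi\}.$$

Then $\tilde x_c=x^*$ means $(1,c)\in\mathcal K$. The set $\Gamma$ lies in the half-plane $s\ge0$ and contains a point with $s>0$. So it generates the same closed convex cone as the vectors $(1,c)$ with real $c\in[\underline c,\overline c]$. We must therefore show that $u_n\to x^*$ if and only if $\Gamma\subset\mathcal K$. We use the inequality

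$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2+2\langle f_n,u_n-p\rangle+Kb_n^2,\quad p\in\Xi,\tag{3.10}$$

in which $\{b_n^2\}$ is $\beta$-null.

Suppose that $u_n\to x^*$ and $(\beta[J_m],\delta[J_m])\to(s,d)$ with $\min J_m\to\infty$. Then $b[J_m]$ is bounded. Summing (3.10) over $J_m$ and passing to the limit gives $0\le\langle dg-sDx^*,x^*-p\rangle$. Hence $\Gamma\subset\mathcal K$.

Conversely, let $\Gamma\subset\mathcal K$, and put $w_n=\langle\delta_ng-\beta_nDx^*,u_n-x^*\rangle$. By (3.10),

$$\|u_{n+1}-x^*\|^2\le(1-2\lambda\beta_n)\|u_n-x^*\|^2+2w_n+Kb_n^2.$$

By Lemma 2.2, it suffices to show that $\limsup_m w[J_m]\le0$ whenever $\min J_m\to\infty$ and $\beta[J_m]\le1$.

Put $L=\sup_mb[J_m]$ and fix $N\ge1$. Cut $J_m$ into at most $N$ blocks $J$, each with $b[J]\le L/N+o(1)$. By (3.9), each of them satisfies

$$w[J]\le\big\langle\delta[J]g-\beta[J]Dx^*,\,u_{\min J}-x^*\big\rangle+Kb[J]^2.$$

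The pairs $(\beta[J],\delta[J])$ are bounded, and their cluster points as $m\to\infty$ lie in $\Gamma$. Their distance from $\mathcal K$ thus tends to zero. Since $\{u_n\}$ is a bounded sequence in $\Xi$, the inner product is at most $o(1)$. Hence $\limsup_m w[J_m]\le KL^2/N$, and $N$ is arbitrary. $\square$

**Corollary 3.1.** *Assume (C1)–(C4). If $\{\delta_n-c\beta_n\}$ is $\beta$-null for some $c\in\mathbf R$, then $x_n\to\tilde x_c$.*

*Proof.* Every $(s,d)\in\Gamma$ satisfies $d=cs$, so $\underline c=\overline c=c$. $\square$

We turn to the necessity of the conditions. Fix $\zeta_j$ and $\nu_j$. A *schedule* is a sequence of quadruples $(\alpha_n,\beta_n,\nu_{1,n},\nu_{2,n})$ satisfying (C1), (C2) and $0<\nu_{j,n}\to\nu_j$. We call it *admissible* if (1.2) converges strongly to $\tilde x$ for every $H$, all data satisfying the standing assumptions, and every $x_0\in C$.

A *dilation* of a schedule is obtained by inserting after each term finitely many copies, possibly none, of $(0,0,\nu_1,\nu_2)$. Each inserted term performs the step $x\mapsto Gx$. We need one more condition:

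(C5) $\{\delta_n\}$ is $\beta$-null.

**Theorem 3.3.** *(i) Every admissible schedule satisfies (C3) and (C5).*

*(ii) Suppose that the positive or the negative part of $\{\delta_n\}$ is $\beta$-bounded, as is the case if $\delta_n$ eventually has one sign. Then the schedule is admissible if and only if (C3) and (C5) hold.*

*(iii) For an arbitrary schedule, all its dilations are admissible if and only if (C3), (C4) and (C5) hold.*

*Proof.* Conditions (C1)–(C5) are preserved by dilation, and together they imply admissibility by Corollary 3.1. In (ii), (C5) implies (C4), because $|\delta_n|=\delta_n+2\delta_n^-=2\delta_n^+-\delta_n$. So only the necessity statements remain.

In all three test problems below, $A=\frac32I$, $F=I$, $V=0$, $\gamma=\mu=1$ and $0\in\Xi$. Thus $\tilde x=0$ and, whenever $\alpha_n\le\frac12$,

$$x_{n+1}=(1-\tau_n)G_nx_n,\qquad\tau_n=\beta_n\big(\tfrac12+\alpha_n\big).$$

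**Step 1.** *Admissibility implies (C5).* Take $C=[-2,2]$, $\nu_1F_1\equiv-1$ and $\nu_2F_2\equiv1$. If $x_n\to0$, then $G_nx_n=x_n+\delta_n$ for large $n$. Hence

$$\delta_n=(x_{n+1}-x_n)+\tau_n(x_n+\delta_n),$$

and both terms on the right are $\beta$-null.

**Step 2.** *Admissibility implies (C3).* Take $C=[-1,1]\times[0,2]\subset\mathbf R^2$ and

$$f(\xi,\eta)=\frac{(\eta-1)^2}{2-\xi},$$

which is smooth and convex for $\xi<2$. Choose $k>0$ with $k\nabla^2f\preceq(\nu_1/\zeta_1)I$ on $C$, and put

$$\nu_1F_1=(0,2)+k\nabla f,\qquad\nu_2F_2\equiv(0,-1).$$

Integrating the Hessian along a segment gives $F_1x-F_1x'=Q(x-x')$, where $Q$ is symmetric and $0\preceq Q\preceq\zeta_1^{-1}I$. So $F_1$ is $\zeta_1$-ism. Also $G(0,0)=(0,0)$.

Suppose that $x_n\to0$. For large $n$,

$$z_n:=P_C(x_n-\nu_{2,n}F_2x_n)=x_n+(0,1+\varepsilon_{2,n}),$$

and $z_n-\nu_{1,n}F_1z_n\to(0,-1)$. Hence, eventually, $x_n=(\xi_n,0)$ and

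$$\xi_{n+1}=(1-\tau_n)\Big(\xi_n-\frac{k(1+\varepsilon_{1,n})\varepsilon_{2,n}^2}{(2-\xi_n)^2}\Big).$$

It follows that $0\le\frac k5\varepsilon_{2,n}^2\le\xi_n-\xi_{n+1}-\tau_n\xi_n$ for large $n$. The right-hand side is $\beta$-null, which gives (C3).

**Step 3.** *If (C4) fails, some dilation is not admissible.* We can choose successive disjoint blocks $J_m$, $m\ge1$, on which $\alpha_n,\beta_n\le\frac12$, such that

$$\beta[J_m]\le1,\qquad\sum_{n\in J_m}|\delta_n|\ge8m.$$

Since $1-\tau\ge4^{-\tau}$ on $[0,\frac12]$, we have $\prod_{n\in J_m}(1-\tau_n)\ge\frac14$.

Let $C=H$ be the complex space $\ell^2$, regarded as a real Hilbert space. Put $g=(1/m)_{m\ge1}$ and $\rho=\nu_1/(2\zeta_1)$. Let $U$ be the diagonal unitary operator with entries $\exp(i\pi/(\rho N_m))$, where the positive integers $N_m$ are chosen below. Define

$$B=\rho(I-U),\qquad\nu_1F_1y=B(y+g)-g,\qquad\nu_2F_2\equiv g.$$

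As $I-U$ is $\frac12$-ism, $F_1$ is $\zeta_1$-ism. Moreover,

$$G=I-B,\qquad G_nx=x+\delta_ng-(1+\varepsilon_{1,n})B(x-\varepsilon_{2,n}g).$$

Choose $\sigma_n\in\{-1,1\}$ with $\sigma_n\delta_n=|\delta_n|$. After each step $n\in J_m$ with $\sigma_{n+1}\ne\sigma_n$, insert $N_m$ steps $x\mapsto Gx$. The steps of $J_m$, together with those inserted, act on the $m$th coordinate as an affine map $\xi\mapsto a_m\xi+d_m$. Its coefficients do not depend on $N_l$ for $l\ne m$.

Fix $m$ and let $N_m\to\infty$. The $m$th entry of $B$ tends to $0$, and that of $G^{N_m}$ tends to $-1$. The limiting recursion on $J_m$ is therefore

$$\sigma_{n+1}\xi_{n+1}=(1-\tau_n)\big(\sigma_n\xi_n+|\delta_n|/m\big).$$

So the limits of $|a_m|$ and $|d_m|$ are at most $1$ and at least $2$, respectively. Choose $N_m$ such that $|a_m|\le2$ and $|d_m|\ge1$. The iterates $x$ and $x'$ just before and after this group of steps then satisfy $2\|x\|+\|x'\|\ge1$. This holds for every $m$, so the iterates do not converge to $\tilde x=0$. $\square$

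**Corollary 3.2.** *Let $\{\alpha_n\}\subset[0,1]$ tend to zero, and let*

$$\beta_n=(n+1)^{-b},\qquad\nu_{j,n}=\nu_j\big(1+k_j(n+1)^{-a}\big),$$

*where $0<b\le1$, $a>0$, and $k_1,k_2\ge0$ are not both zero.*

*(i) If $k_1\ne k_2$, the schedule is admissible if and only if $a>b$. For $a=b$, the iterates converge strongly to $\tilde x_{k_1-k_2}$.*

*(ii) If $k_1=k_2$, the schedule is admissible if and only if $a>b/2$.*

*Proof.* The sequence $\{(n+1)^{-r}\}$ is $\beta$-null exactly when $r>b$. Apply Theorem 3.3 (ii) and Corollary 3.1. $\square$

It remains to treat the endpoint values of $\nu_j$ allowed in [9].

**Theorem 3.4.** *Consider a schedule with $0<\nu_j\le\nu_{j,n}\le2\zeta_j$ for $j=1,2$, and suppose that $\nu_j=2\zeta_j$ for at least one $j$. Then (C5) holds if and only if, for all data satisfying the other standing assumptions, every sequence generated by (1.2) with $x_{n+1}-x_n\rightharpoonup0$ converges strongly to $\tilde x$.*

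*Proof.* One of the sequences $\{\varepsilon_{j,n}\}$ vanishes and the other is nonnegative. So $\delta_n$ has one sign and $|\varepsilon_n|=|\delta_n|$.

Assume (C5). By Proposition 3.1, $S_n$ is eventually $(1-\lambda\beta_n/2)$-Lipschitzian, and

$$S_n\tilde x-\tilde x=-\beta_nD\tilde x+O(|\delta_n|+\alpha_n\beta_n).\tag{3.11}$$

Lemma 2.2 shows that $\{x_n\}$ is bounded, and hence $x_{n+1}-Gx_n\to0$.

We now use weak asymptotic regularity in the spirit of Bruck [3]. If $x_{n_m}\rightharpoonup z$, then $x_{n_m+k}\rightharpoonup z$ for every $k$. The nonnegative numbers $\Delta_k=\limsup_m\|x_{n_m+k}-z\|^2$ satisfy

$$\Delta_{k+1}+\|z-Gz\|^2=\limsup_m\|x_{n_m+k+1}-Gz\|^2\le\Delta_k$$

for all $k$. This forces $z=Gz$. By (1.3), $\limsup_n\langle-D\tilde x,x_n-\tilde x\rangle\le0$.

Since $\|x_{n+1}-\tilde x\|^2\le\langle S_nx_n-\tilde x,x_{n+1}-\tilde x\rangle$, we have

$$\|x_{n+1}-\tilde x\|^2\le(1-\lambda\beta_n/2)\|x_n-\tilde x\|^2+2\langle S_n\tilde x-\tilde x,x_{n+1}-\tilde x\rangle.$$

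By (3.11), the last term is bounded above by a $\beta$-null sequence. Lemma 2.2 gives $x_n\to\tilde x$.

For the converse, take the problem in Step 1 of the proof of Theorem 3.3. There $Gx=\max\{x,-1\}$, so $G^2=G$. Together with $x_{n+1}-Gx_n\to0$, this gives $x_{n+1}-x_n\to0$. By hypothesis $x_n\to0$, and (C5) follows as in that step. $\square$

**Remark 3.1.** The regularity hypothesis cannot be dropped from Theorem 3.4; compare Suzuki [15]. Let $C=\mathbf R$, $\nu_{1,n}=\nu_1=2\zeta_1$, $F_1x=(x-1)/\zeta_1$, $F_2=0$, $\nu_{2,n}=\nu_2$, $A=\frac32I$ and $\alpha_n=0$. Take $\beta_n=1/(n+1)$ for even $n$ and $\beta_n=0$ for odd $n$. Then $w_n=(-1)^n(x_n-1)$ satisfies $w_{n+1}=(1-\beta_n/2)w_n+\beta_n/2$. So $w_n\to1$, and $\{x_n\}$ diverges.

**Remark 3.2.** The first two test problems in Theorem 3.3 satisfy all the assumptions on the data made in [9]. Their iterates are bounded, and hence asymptotically regular by Step 2 of the proof of Theorem 3.2. Thus (C3) and (C5) remain necessary even if weak asymptotic regularity is assumed.

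On the other hand, the choice $\alpha_n=0$, $\beta_n=1/(n+1)$, $\varepsilon_{2,n}=(n+1)^{-2/3}$ and $\delta_n=(-1)^n\beta_n$ is admissible. Here none of $|\varepsilon_{1,n}|$, $|\varepsilon_{2,n}|$ and $|\delta_n|$ is summable or $o(\beta_n)$.

**Remark 3.3.** Condition (C3) resembles the classical parameter rule for Tikhonov regularization, in which the squared noise level is small compared with the regularization parameter [6]. Recursion (3.5) is of the type of Moreau's catching-up algorithm [12].

**Remark 3.4.** Theorem 3.3 leaves one case undecided. If (C3) and (C5) hold but (C4) fails, then $\delta_n$ changes sign infinitely often and some dilation is not admissible. We do not determine when such a schedule is itself admissible.
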